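# The price of recursive least squares in local polynomial regression of high degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive and nonrecursive local polynomial estimators of degree $p$ are compared at an interior point, with a strongly mixing design, errors independent of the design, and bandwidths proportional to $t^{-1/(2p+3)}$. Efficiency is the ratio of their optimized asymptotic mean squared errors, and its limit as $p\to\infty$ is obtained. Kernels are even, nonnegative and bounded, with bounded support. For a fixed unimodal kernel and the usual weight exponents $\eta\in[0,1]$, the efficiency for the $j$-th derivative ($p-j$ odd) tends to $(\pi/4)^{2j+1}$. For the regression function itself, no sequence of kernels improves on $\pi/4$ with these exponents. If every $\eta\le1$ is allowed, the best efficiency converges to an explicit constant, about $0.917$, and attaining it requires $\eta\approx-0.44p$. An instrumental variable recursion, by contrast, has efficiency tending to one.

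**Key Words:** Local polynomial fitting, logarithmic potentials, recursive estimation, relative efficiency.
**AMS subject classification:** 62G08, 62L12, 42C05.

## 1 Introduction

Local polynomial fitting exploits additional smoothness of a regression function by raising the degree. Its asymptotic constants are well understood, and Fan *et al.* (1997) showed that the Epanechnikov kernel is optimal in the interior at every degree.

When data arrive sequentially, each observation can be given its own bandwidth and the fit can be updated by recursive least squares. Vilar and Vilar (1998) introduced this estimator. Vilar-Fernández and Vilar-Fernández (2000) added a weight exponent $\eta\in[0,1]$ and expressed the bias and variance through moment matrices. They evaluated these for $p\le1$, found a loss against the nonrecursive fit, and judged the choice of $\eta$ unimportant. Gu and Lafferty (2012) obtained the minimax rate at every degree, and Amiri and Thiam (2018) treated multivariate streams.

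The size of the loss has been studied by Hall and Patil (1994) for density estimators and by Kong and Xia (2019) for density, Nadaraya–Watson and local linear estimators. Yang and Yao (2023) reduce it for local linear fits by storing statistics at several bandwidths. In these settings the loss is a few per cent, and for recursive kernel estimators it vanishes as the order of the kernel grows. We know of no corresponding result for the least squares recursion.

This paper asks whether recursive local polynomial fitting also becomes efficient at high degree. It does not. We find the limiting efficiency for fixed unimodal kernels. For the regression function, we also find the exact limiting ceiling over all even nonnegative bounded kernels of bounded support and all $\eta\le1$, both of which may vary with $p$. Throughout, $n\to\infty$ first and $p\to\infty$ afterwards.

The analysis of a fixed kernel borrows from the theory of varying weights (Saff and Totik, 1997; Totik, 2000). In particular, it uses scaling limits in Paley–Wiener spaces, as in Levin and Lubinsky (2008), and mixtures of arcsine laws, as in Buyarov and Rakhmanov (1999). The ceiling needs a separate argument, since it assumes no smoothness or convergence of the kernels.

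Section 2 defines the estimator and its efficiency. Section 3 gives the limit for a fixed kernel, and Section 4 optimizes over kernels and weights. Section 5 reports values at low degree. The proofs are in the appendix.

## 2 Recursive local polynomial regression

Let $Y_t=m(X_t)+\varepsilon_t$, fix a point $x_0$, and put $\beta_j=m^{(j)}(x_0)/j!$. For a degree $p$ and an exponent $\eta\le1$, write
$$\rho=\frac1{2p+3},\quad h_t=h_1t^{-\rho},\quad U_t=\frac{X_t-x_0}{h_t},\quad a_p=1+\rho(1-\eta),\quad A=\frac{a_p}{\rho}.$$
The recursive estimator $(\hat\beta_0,\dots,\hat\beta_p)$ minimizes
$$\sum_{t=1}^n\Big(Y_t-\sum_{j=0}^pb_j(X_t-x_0)^j\Big)^2h_t^{\eta-1}K(U_t).$$
Observation $t$ thus has weight proportional to $t^{a_p-1}K(U_t)$. The following assumptions are used.

**(A1)** $K$ is even, nonnegative and bounded, with bounded support and $\int K>0$.

**(A2)** $K$ satisfies (A1) and is nonincreasing on $[0,\infty)$. It is scaled so that $K(0)=K(0+)=1$ and its support is $[-1,1]$.

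**(A3)** $\{X_t\}$ is stationary and strongly mixing with $\alpha(k)=O(k^{-2})$. The density $f$ of $X_1$ and the densities of $(X_1,X_{1+k})$, $k\ge1$, are uniformly bounded, and $f$ is continuous and positive at $x_0$.

**(A4)** $\{\varepsilon_t\}$ is stationary, centred and independent of $\{X_t\}$, with variance $\sigma^2>0$ and absolutely summable autocovariances. Also $m\in C^{p+1}(\mathbb R)$ and $\beta_{p+1}\ne0$.

Aggregating the weights over time gives
$$W(u)=a_p\int_0^1s^{a_p-1}K(s^\rho u)\,ds=A|u|^{-A}\int_0^{|u|}y^{A-1}K(y)\,dy,\tag{2.1}$$
$$\widetilde W(u)=a_p^2\int_0^1s^{2a_p-2}K^2(s^\rho u)\,ds.$$
Since $A\ge2p+3$, both have finite moments up to order $2p+1$.

Write $[u^j]R$ for the coefficient of $u^j$ in $R$. Let $P_j$ be the polynomial of degree at most $p$ such that $\int P_jRW=[u^j]R$ whenever $\deg R\le p$, and put
$$B_j=\int u^{p+1}P_jW,\qquad V_j=\int P_j^2\widetilde W.$$

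**Proposition 2.1.** *Under (A1), (A3) and (A4), the estimator is uniquely defined with probability tending to one. Conditionally on the design,*
$$\operatorname{Bias}\hat\beta_j=h_n^{p+1-j}\beta_{p+1}\{B_j+o_P(1)\},\qquad \operatorname{Var}\hat\beta_j=\frac{\sigma^2\{V_j+o_P(1)\}}{f(x_0)nh_n^{2j+1}}.$$

For $\eta\in[0,1]$ these are the constants of Vilar-Fernández and Vilar-Fernández (2000), with the bias normalized as in their Table 1. The nonrecursive fit with kernel $K^\circ$ has the same expansions with $W=K^\circ$ and $\widetilde W=(K^\circ)^2$. Its quantities are denoted $P_j^\circ$, $B_j^\circ$ and $V_j^\circ$.

Let $p-j$ be odd, so that $B_j\neq0$, and put $r=(2j+1)\rho$. Minimized over $h_1$, the leading mean squared error is proportional to $V_j^{1-r}|B_j|^{2r}$. The efficiency of the recursive estimator is therefore
$$e_{p,j}(K,\eta)=(V_j^\circ/V_j)^{1-r}\,|B_j^\circ/B_j|^{2r}.\tag{2.2}$$
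The reference $K^\circ$ is any fixed kernel satisfying (A2), for example the Epanechnikov kernel. The limits below do not depend on this choice.

## 3 Mean squared error at high degree

For $1\le a<\infty$ and $\phi=\pi/(2a)$, define
$$v(a)=\frac{a^2}{2a-1},\qquad \tau(a)=\frac{\sin\phi}{\phi},\qquad G(a)=\frac12\exp\Big(-\frac1\phi\int_0^\phi\log\cos\theta\,d\theta\Big).$$

**Theorem 3.1.** *Fix $j\ge0$ and a kernel satisfying (A2). Let $p\to\infty$ with $p-j$ odd, and let $\eta_p\le1$ be such that $a_p\to a<\infty$. Then*
$$V_j\sim v(a)\frac{\{p\,\tau(a)\}^{2j+1}}{\pi(2j+1)(j!)^2},\qquad |B_j|^{1/p}\to G(a).$$
*The same holds for the nonrecursive fit with $(v,\tau,G)=(1,1,\frac12)$. Consequently,*
$$e_{p,j}(K,\eta_p)\to E_j(a):=\frac1{v(a)\{2\tau(a)G(a)\}^{2j+1}}.$$

Bounded exponents give $a=1$, where $v=1$, $\tau=2/\pi$ and $G=1$.

**Corollary 3.1.** *Under (A2), for fixed $j$ and $\eta\in[0,1]$, the efficiency $e_{p,j}(K,\eta)$ tends to $(\pi/4)^{2j+1}$ as $p\to\infty$ with $p-j$ odd.*

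The limits for $m$, $m'$ and $m''$ are about $0.79$, $0.48$ and $0.30$. The reason is visible in (2.1). Early observations leave a tail of order $|u|^{-A}$ outside the current window. Its mass is only $O(1/p)$, but the square of a polynomial of degree $p$ grows almost fast enough to cancel its decay.

## 4 Optimal kernel and weights

One might try to remove the loss by redesigning the kernel at each degree. The next result shows that this gains nothing in the limit. Put $E_0(\infty)=0$.

**Theorem 4.1.** *Let $p\to\infty$ through odd values.*

(i) *For any kernels $K_p$ satisfying (A1) and any $\eta_p\le1$ with $a_p\to a\in[1,\infty]$,*
$$\limsup e_{p,0}(K_p,\eta_p)\le E_0(a).$$

(ii) *The function $E_0$ has a unique maximizer $a^*$, and $1<a^*<\infty$. With $K$ ranging over all kernels satisfying (A1),*
$$\sup_{K,\;0\le\eta\le1}e_{p,0}(K,\eta)\to\frac\pi4,\qquad \sup_{K,\;\eta\le1}e_{p,0}(K,\eta)\to E_0(a^*).$$
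*Every sequence attaining the second limit has $\eta_p/p\to-2(a^*-1)$.*

Numerically, $a^*\approx1.22$ and $E_0(a^*)\approx0.917$. The choice of $\eta$ within $[0,1]$ is thus immaterial in the limit, but the optimum lies near $-0.44p$. It weights observation $t$ by about $t^{0.22}K(U_t)$.

The ceiling does not apply to every recursion. Define the vectors
$$\vec x_t=\big((X_t-x_0)^i\big)_{i=0}^p,\qquad \vec z_t=\big(h_t^{-i-1}(P_i^\circ K^\circ)(U_t)\big)_{i=0}^p,$$
and let $D_n=\sum_{t\le n}\vec z_t\vec x_t^{\,T}$. The instrumental variable estimator $\tilde\beta_{(n)}=D_n^{-1}\sum_{t\le n}\vec z_tY_t$ reproduces polynomials of degree $p$. Whenever the inverses exist, it has the usual rank-one update
$$\tilde\beta_{(n)}=\tilde\beta_{(n-1)}+D_n^{-1}\vec z_n\big(Y_n-\vec x_n^{\,T}\tilde\beta_{(n-1)}\big).$$

**Proposition 4.1.** *Under (A3) and (A4), this estimator satisfies Proposition 2.1 with constants $2B_j^\circ/(1+r)$ and $V_j^\circ/(1+r)$. For $p-j$ odd its efficiency is $(1+r)^{1+r}4^{-r}$, which tends to one as $p\to\infty$ with $j$ fixed.*

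These are the familiar factors of a recursive kernel estimator (compare Hall and Patil, 1994). They show that the persistent loss comes from the least squares form of the recursion.

## 5 Numerical comparison

Table 1 evaluates the efficiencies for $j=0$, with $K=K^\circ$ uniform.

| Recursion | $p=1$ | $p=3$ | $p=5$ | $p=7$ | Limit |
|---|---|---|---|---|---|
| Least squares, $\eta=0$ | 0.94 | 0.92 | 0.91 | 0.90 | $\pi/4$ |
| Least squares, $\eta=1$ | 0.91 | 0.86 | 0.85 | 0.85 | $\pi/4$ |
| Instrumental variables | 0.94 | 0.96 | 0.97 | 0.98 | 1 |

*Table 1: Asymptotic efficiency relative to the nonrecursive fit.*

The two recursions already separate at the cubic fit, although the least squares values are still well above their limit. No rate in $p$ is proved here. Boundary points, and bandwidths or weights that are not powers of $t$, are not covered.

## Appendix: proofs

### A.1 Proof of Propositions 2.1 and 4.1

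If $\psi$ is bounded with bounded support and $c>-1$, then
$$\frac1n\sum_{t\le n}(t/n)^ch_t^{-1}\psi(U_t)\xrightarrow{P}\frac{f(x_0)}{c+1}\int\psi.\tag{A.1}$$
Indeed, the means converge, and the terms with $t\le\epsilon n$ contribute $O(\epsilon^{c+1})$ in $L^1$. By (A3), the remaining sum has variance at most
$$C_\epsilon n^{-1}h_n^{-2}\Big\{h_n+\sum_k\min(h_n^2,k^{-2})\Big\}=O\big(1/(nh_n)\big).$$

Put $u_t=(X_t-x_0)/h_n$, $\vec u_t=(u_t^i)_{i=0}^p$ and $\xi_t=a_p(t/n)^{a_p-1}K(U_t)/(nh_n)$. The vector with entries $h_n^j(\hat\beta_j-\beta_j)$ is
$$\Big(\sum\xi_t\vec u_t\vec u_t^{\,T}\Big)^{-1}\sum\xi_t\vec u_t\{\varepsilon_t+(\beta_{p+1}+\delta_t)h_n^{p+1}u_t^{p+1}\}.$$
Here $|\delta_t|$ is bounded by a deterministic null sequence whenever $\xi_t\neq0$, so its contribution is $o_P(h_n^{p+1})$. By (A.1), for $k\le2p+1$,
$$\sum\xi_tu_t^k\xrightarrow{P}f(x_0)\int u^kW,\qquad nh_n\sum\xi_t^2u_t^k\xrightarrow{P}f(x_0)\int u^k\widetilde W.$$
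For $s\ne t$ and $i,k\le p$,
$$E|\xi_su_s^i\xi_tu_t^k|\le Cn^{-2}(st/n^2)^{-\rho(p+1)}.$$
As $2\rho(p+1)<1$, the error autocovariances at nonzero lags contribute only $O_P(1/n)$. Row $j$ of the inverse moment matrix of $W$ lists the coefficients of $P_j$, and Proposition 2.1 follows.

For Proposition 4.1, (A.1) gives
$$\frac{h_n^{i-k}}n\sum z_{t,i}(X_t-x_0)^k\xrightarrow{P}\frac{f(x_0)\int u^kP_i^\circ K^\circ}{1-\rho(k-i)},\qquad \frac{h_n^{2j+1}}n\sum z_{t,j}^2\xrightarrow{P}\frac{f(x_0)V_j^\circ}{1+r}.$$
For $k\le p$, the first limits form $f(x_0)$ times the identity matrix. For $(i,k)=(j,p+1)$, the limit is $2f(x_0)B_j^\circ/(1+r)$. Remainders and autocovariances are bounded as before. ∎

### A.2 A lower bound for every kernel

From now on the nonrecursive fit is included by taking $W=K$, $\widetilde W=K^2$, $a=A=\infty$ and $v=1$. For the recursive fit, $v=v(a)$, with $v(\infty)=\infty$. The functions $\tau(a)$ and $G(a)$ are continuous on $[1,\infty]$, with $\tau(\infty)=1$ and $G(\infty)=\frac12$.

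Let $g(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$.

**Lemma A.1.** *Let $\mu$ be a probability measure on $[0,\infty]$ and let*
$$H(z)=c_0+\frac12\int\log\frac{|x^2-z^2|}{x^2+1}\,d\mu(x),$$
*the integrand being zero at $x=\infty$. Suppose that, for some $\tau>0$ and $a\in[1,\infty]$, the following hold in the upper half-plane:*

(a) *$H\ge0$;*

(b) *$H(iy)\le\tau y$;*

(c) *if $a<\infty$, then $H(\lambda z)\le H(z)+a\log\lambda$ for $\lambda\ge1$.*

*Then the increasing limit $\Gamma=\lim_{y\to\infty}ye^{-H(iy)}$ satisfies $\tau\Gamma\ge\tau(a)G(a)$.*

*Proof.* Assume $\Gamma<\infty$. By continuity we may take $a>1$, and by dilating $z$ we may take $\tau=\tau(a)$. Monotone convergence extends (a) and (c) to the real line, where also $H(u)\le H(i|u|)$.

Put $b=\sec\phi$, $c=\phi\cot\phi\le1$ and $\kappa=y/\sqrt{y^2+b^2}$, with $b=c=1$ if $a=\infty$. The map $w\mapsto(1-b^2/w)^{1/2}$ takes the complement of $[0,b^2]$ onto the right half-plane. It sends $-y^2$, $\infty$ and $x^2>b^2$ to $1/\kappa$, $1$ and $\tanh g(x/b)$, respectively. The Poisson–Jensen formula for $\log|x^2-w|$ at $w=-y^2$, integrated against $\mu$, therefore gives
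$$\frac2\pi\int_0^{\pi/2}\frac{H(b\cos\theta)\,y\sqrt{y^2+b^2}}{y^2+b^2\cos^2\theta}\,d\theta
=H(iy)-\operatorname{artanh}\kappa+\int\operatorname{artanh}\{\kappa\tanh g(x/b)\}\,d\mu.$$
Letting $y\to\infty$ yields
$$\frac2\pi\int_0^{\pi/2}H(b\cos\theta)\,d\theta=\log\frac b{2\Gamma}+\int g(x/b)\,d\mu.$$
Dividing instead by $y/b$, letting $y\to0$ and using Fatou's lemma yields
$$\frac2\pi\int_0^{\pi/2}H(b\cos\theta)\sec^2\theta\,d\theta\le b\tau-1+\int\tanh g(x/b)\,d\mu.$$
Since $c\tanh g\le g$ and $cb\tau=1$,
$$I:=\frac2\pi\int_0^{\pi/2}H(b\cos\theta)(c\sec^2\theta-1)\,d\theta\le1-c-\log\frac b{2\Gamma}.$$

If $a=\infty$, then $I\ge0$, and so $\Gamma\ge\frac12$.

Otherwise, $c\sec^2\theta-1$ is increasing, has integral zero on $[0,\phi]$, and is positive beyond $\phi$. By (c), $H(b\cos\theta)-a\log(b\cos\theta)$ is nondecreasing. Discard the range $\theta>\phi$ using (a), and apply Chebyshev's integral inequality on $[0,\phi]$. This gives
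$$I\ge\frac1\phi\int_0^\phi\log(b\cos\theta)(c\sec^2\theta-1)\,d\theta=1-c-\log\frac b{2G(a)},$$
where we used $\int_0^\phi\log(b\cos\theta)\sec^2\theta\,d\theta=\tan\phi-\phi$. Hence $\Gamma\ge G(a)$. ∎

Now let $q\le p$ be odd, with $p-q$ fixed. Let $P$ be the polynomial of degree at most $q$ with $\int PRW=R(0)$ for $\deg R\le q$. Put
$$V=\int P^2\widetilde W,\qquad B=\int u^{q+1}PW.$$

**Theorem A.1.** *For arbitrary kernels $K_p$ satisfying (A1), with $a_p\to a\in[1,\infty]$ in the recursive case,*
$$\liminf\frac\pi p\,V|B|^{1/(q+1)}\ge v\,\tau(a)G(a).$$

*Proof.* The product is invariant under dilation of $K_p$, so assume $V=p$. Since $W^2\le\widetilde W$, the function $L=PW$ satisfies $\int L^2\le p$. We start from a subsequence realizing the lower limit and pass to further subsequences freely.

STEP 1: *A factorization.* The polynomial $P$ is even, $P(0)=\int P^2W>0$, and $uP$ is orthogonal to all polynomials of degree less than $q$. Hence
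$$F(z):=\frac{P(z)}{P(0)}=\prod_{k=1}^{(q-1)/2}\Big(1-\frac{z^2}{y_k^2}\Big),\qquad y_k>0.$$
For $\operatorname{Im}z>0$, define
$$\Phi(z)=\int\frac{uL(u)}{u-z}\,du=1+z\int\frac{L(u)}{u-z}\,du.$$
The Cauchy–Schwarz inequality gives
$$|\Phi(z)-1|\le|z|\,(\pi p/\operatorname{Im}z)^{1/2}.\tag{A.2}$$
If $\deg R\le q$, then $u\{R(u)-R(z)\}/(u-z)$ has degree at most $q$ and vanishes at zero. Therefore
$$R(z)\Phi(z)=\int\frac{uR(u)L(u)}{u-z}\,du.\tag{A.3}$$
Let $\nu$ be the probability measure with density $P^2W/P(0)$. Taking $R=F$,
$$F(z)\Phi(z)=M(z):=\int\frac u{u-z}\,d\nu=\int\frac{u^2}{u^2-z^2}\,d\nu.$$
We have $\operatorname{Im}\{z/(u^2-z^2)\}\ge\operatorname{Im}z/(u^2+|z|^2)$ and $|u/(u-z)|\le|z|/\operatorname{Im}z$. Thus
$$\frac{\operatorname{Im}z}{|z|}M(i|z|)\le|M(z)|\le\frac{|z|}{\operatorname{Im}z},$$
and in particular $\Phi$ has no zeros.

At $y_0=1/(4\pi p)$, (A.2) gives $\Phi(iy_0)\ge\frac12$. Since $M(iy)\le1\le F(iy)$, it follows that $F(iy_0)\le2$ and $M(iy_0)\ge\frac12$. Moreover, $y^2M(iy)$ increases to $\int u^2d\nu$. Consequently, for fixed $z$,
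$$\sum_k y_k^{-2}\le y_0^{-2},\qquad \int u^2d\nu\ge\frac{y_0^2}2,\qquad \log|M(z)|=O(\log p).\tag{A.4}$$
Only the leading term of $u^2F$ contributes to $\int u^2FL$. Hence, for every $y>0$,
$$|B|=\prod_k y_k^2\int u^2d\nu\ge\frac{y_0^2\,y^{q-1}}{2F(iy)}.\tag{A.5}$$

STEP 2: *The cost of unequal weights.* The functions $\ell_p(x)=p^{-1}L(x/p)$ have $L^2$ norm at most one, so we may assume that they converge weakly to some $\ell$. We claim that
$$\int\ell^2\le1/v.\tag{A.6}$$
Only the recursive case needs proof. The functions
$$J_p(s,x)=p^{-1}a_ps^{a_p-1}K_p(s^\rho x/p)P(x/p)$$
have norm one in $L^2((0,1)\times\mathbb R)$. Let $J$ be a weak limit.

By (A.4), $F_p(\zeta)=F(\zeta/p)$ is bounded by $\exp(16\pi^2|\zeta|^2)$. We may thus assume that it converges locally uniformly to an entire function equal to one at zero. For $0<\lambda<1$, a change of variable gives
$$F_p(\lambda^\rho x)\int_0^\lambda J_p(s,x)\,ds=\lambda^{a_p}F_p(x)\,\ell_p(\lambda^\rho x).$$
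Take weak limits on compact sets, using $\lambda^\rho\to1$, and cancel the limit of $F_p$, which is nonzero almost everywhere. We obtain $\int_0^\lambda J\,ds=\lambda^a\ell$, while also $\int_0^1J\,ds=\ell$.

If $a<\infty$, then $J=as^{a-1}\ell$, so $1\ge\iint J^2=v\int\ell^2$. If $a=\infty$, letting $\lambda\uparrow1$ gives $\ell=0$. This proves (A.6).

STEP 3: *Variance controls growth.* Put $H_p=(q-1)^{-1}\log|F|$. We show that
$$\limsup H_p(iy)\le\pi y/v\qquad(y>0).\tag{A.7}$$
Suppose that $H_p(iy)\ge\tau y$ along a subsequence, with $\tau>0$. The function
$$\Xi_p(\zeta)=\frac{\Phi((\zeta+i)/p)}{\zeta+i}=\frac1{\zeta+i}+\int\frac{\ell_p(x)}{x-\zeta-i}\,dx$$
has no zeros and has modulus less than 3 in the upper half-plane. Thus $\chi_p=\log(3/|\Xi_p|)$ is positive and harmonic. Its Poisson representation gives
$$\frac{\chi_p(\zeta)}{\operatorname{Im}\zeta}\ge\Big(1+\frac{|\zeta|}Y\Big)^{-2}\frac{\chi_p(iY)}Y.$$
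Take $Y=py-1$. Since $\Phi(iy)\le1/F(iy)$, we have $\chi_p(iY)\ge(q-1)\tau y$ for large $p$. The pointwise limit $\Xi$ therefore satisfies $|\Xi(\zeta)|\le3e^{-\tau\operatorname{Im}\zeta}$.

With $\hat\ell$ the Fourier transform of $\ell$,
$$\Xi(\zeta)=-i\int_0^\infty e^{i\zeta\xi}e^{-\xi}\{1-\hat\ell(\xi)\}\,d\xi.$$
The function $e^{-i\tau\zeta}\Xi$ is bounded and has square integrable boundary values, so it belongs to the Hardy space $H^2$. By the Paley–Wiener theorem, $\hat\ell=1$ almost everywhere on $(0,\tau)$, and hence on $(-\tau,\tau)$. Plancherel's identity gives $\int\ell^2\ge\tau/\pi$. Together with (A.6), this proves (A.7).

STEP 4: *The limiting potential.* Each $H_p$ has the form in Lemma A.1, with $\mu$ the empirical law of $y_1,\dots,y_{(q-1)/2}$ and $c_0=H_p(i)\ge0$. These constants are bounded by (A.7). By compactness of $[0,\infty]$, we may assume that $H_p\to H$ in the upper half-plane, with $H$ of the same form.

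Condition (b) holds for every $\tau>\pi/v$. By (A.4), $p^{-1}\log|\Phi|\to-H$, so (A.2) gives (a).

For (c), formula (2.1) shows that $W(u/\lambda)\le\lambda^AW(u)$ for $\lambda\ge1$. Apply (A.3) to $R(u)=F(\lambda u)$, and use the Cauchy–Schwarz inequality and $\int F^2W\int P^2W=1$. The result is
$$|F(\lambda z)\Phi(z)|\le\lambda^{A/2}|z|/\operatorname{Im}z.$$
Since $A/(2p)\to a$, (c) follows.

Finally, (A.5) gives $\liminf|B|^{1/(q+1)}\ge\Gamma$. Apply Lemma A.1 and let $\tau\downarrow\pi/v$. ∎

### A.3 Proof of Theorem 3.1

Write $\tau=\tau(a)$. Under (A2), for $0<\delta<1$,
$$K(\delta)\min(1,|u/\delta|^{-A})\le W(u)\le\min(1,|u|^{-A}),\qquad W\ge K,\tag{A.8}$$
$$\{v+o(1)\}K^2\le\widetilde W\le\{v+o(1)\}W.\tag{A.9}$$
The last inequality follows from $K^2\le K$ and Chebyshev's integral inequality under the law $a_ps^{a_p-1}ds$, because $s^{a_p-1}$ increases and $K(s^\rho u)$ decreases in $s$.

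For $1<\alpha\le\infty$, put
$$g_\alpha(z)=\int_0^1g\Big(z\cos\frac{\pi s}{2\alpha}\Big)ds,\qquad b_\alpha=\sec\frac\pi{2\alpha}.$$
This function is harmonic off $[-b_\alpha,b_\alpha]$ and equals $\log|z|+O(1)$ at infinity. Since $g(z)=|\operatorname{Im}\arcsin z|$ near zero, $p\,g_\alpha(\zeta/p)\to\tau(\alpha)|\operatorname{Im}\zeta|$ locally uniformly.

For finite $\alpha$ and real $u$,
$$g_\alpha(u)\le\alpha\log^+|u|,\quad\text{with equality for }|u|\le b_\alpha.\tag{A.10}$$
To see this, differentiate with respect to $\log u$ for $u>1$ and use
$$\int_0^{\arccos(1/u)}\frac{u\cos\theta}{\sqrt{u^2\cos^2\theta-1}}\,d\theta=\frac\pi2.$$

STEP 1: *An upper bound for the variance.* Let $\|F\|_{(p)}^2=\int F(x)^2W(x/p)\,dx$. Let $PW_\tau$ be the space of entire functions of exponential type at most $\tau$ that are square integrable on the line.

We claim that real polynomials $F_p$ of degree at most $p$, with $\|F_p\|_{(p)}$ bounded, have a subsequence converging locally uniformly to some $F\in PW_\tau$. Along it, $\|F\|_2\le\liminf\|F_p\|_{(p)}$.

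Fix $\delta<1$ and a finite $\alpha>a$, or take $\alpha=\infty$ in the nonrecursive case. Put $b=b_\alpha$ and $Q(z)=F_p(\delta pz)$. By (A.8) and (A.10), for large $p$,
$$\int_{-b}^bQ^2e^{-2pg_\alpha}\,du\le C/p.$$
The function $|Q|^2e^{-2pg_\alpha}|z^2-b^2|^{1/2}e^{-g(z/b)}$ is continuous and bounded, and is subharmonic off $[-b,b]$. It is therefore majorized by its integral against harmonic measure, whose density is
$$\frac1{\pi\sqrt{b^2-u^2}}\operatorname{Re}\frac{\sqrt{z^2-b^2}}{z-u}.$$
For $|z|\le\frac12$ this gives $|Q(z)|^2\le Ce^{2pg_\alpha(z)}/(p|\operatorname{Im}z|)$. Hence, on compact sets,
$$|F_p(\delta\zeta)|\le C|\operatorname{Im}\zeta|^{-1/2}e^{\tau(\alpha)|\operatorname{Im}\zeta|+o(1)}.$$
Averaging over unit discs removes the singular factor. Montel's theorem then applies, and every limit has type at most $\tau(\alpha)/\delta$. Let $\delta\uparrow1$ and $\alpha\downarrow a$. Since $W(x/p)\to1$, Fatou's lemma completes the claim.

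By the Paley–Wiener theorem and the Cauchy–Schwarz inequality, the maximum of $|[x^j]F|^2$ on the unit ball of $PW_\tau$ is
$$\Lambda_j=\frac{\tau^{2j+1}}{\pi(2j+1)(j!)^2}.$$
On the other hand,
$$k_j:=\int P_j^2W=p^{2j+1}\max\{([x^j]F)^2:\deg F\le p,\ \|F\|_{(p)}=1\}.$$
The claim gives $\limsup k_j/p^{2j+1}\le\Lambda_j$, and (A.9) gives $V_j\le\{v+o(1)\}k_j$.

STEP 2: *An upper bound for the bias.* We prove that $\limsup|B_j|^{1/p}\le G(a)$.

First let $a>1$. Fix $1<\alpha<a$ and an integer $N$, and write $p+1=Nk+l$ with $0\le l<N$. Put $d_i=\sec\{\pi i/(2\alpha N)\}$ for $1\le i\le N$. Let $T$ be $z^l$ times the product of the monic Chebyshev polynomials of degree $k$ for the intervals $[-d_i,d_i]$.

The $i$-th factor is bounded by $2(d_i/2)^ke^{kg(z/d_i)}$. Since $g$ is nondecreasing along rays from zero,
$$|T(z)|\le C|z|^l\gamma^pe^{(p+1)g_\alpha(z)},\qquad \gamma=\prod_i(d_i/2)^{1/N}.$$
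By (A.8) and (A.10), $\int T^2W\le C\gamma^{2p}$ for large $p$. Cauchy's estimate on $|z|=1/p$ gives $|[u^j]T|\le Cp^j\gamma^p$. As $T$ is monic of degree $p+1$,
$$|B_j|=\Big|\int TP_jW-[u^j]T\Big|\le Cp^{j+1/2}\gamma^p.$$
Letting $N\to\infty$ and then $\alpha\uparrow a$ sends $\gamma$ to $G(a)$.

Now let $a=1$. On $[-\frac12,\frac12]$ we have $W\ge K(\frac12)>0$. Expanding $P_j$ in Legendre polynomials there shows that $|P_j(u)|\le C_1^p|u|^p$ for $|u|\ge1$, with some $C_1>1$. Split the integral defining $B_j$ at $|u|=C_1^p$ and use $A\ge2p+3$:
$$|B_j|\le k_j^{1/2}(2+2p\log C_1)^{1/2}+2.$$
This grows polynomially in $p$, and $G(1)=1$.

STEP 3: *The bias bound is attained.* Let $\pi_0,\dots,\pi_{p+1}$ be the monic orthogonal polynomials for $W$, whose construction needs only moments up to order $2p+1$. Take $q=p-j$, with $P$, $V$ and $B$ as in Theorem A.1. Then $B_j=-[u^j]\pi_{p+1}$ and $B=-\pi_{q+1}(0)$.

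In the recurrence $\pi_{k+1}=u\pi_k-c_k\pi_{k-1}$ we have $c_k>0$, so the two contributions to each coefficient have the same sign. It follows that $|B_j|\ge|B|>0$.

Step 1 and (A.9) give $\limsup P(0)/p\le\tau/\pi$ and $V\le\{v+o(1)\}P(0)$. These bounds and Step 2 together match the lower bound of Theorem A.1. Therefore
$$|B_j|^{1/p}\to G(a),\qquad P(0)/p\to\tau/\pi.$$

STEP 4: *The variance bound is attained.* The polynomials $F_p(x)=P(x/p)/P(0)$ satisfy $F_p(0)=1$ and $\|F_p\|_{(p)}^2\to\pi/\tau$. The only element of $PW_\tau$ with value one at zero and squared norm at most $\pi/\tau$ is $S_0$, where
$$S_k(x)=\frac{\sin\tau x}{\tau x-k\pi}.$$
Thus $F_p\to S_0$ locally uniformly. Since the norms also converge,
$$\lim_{R\to\infty}\limsup_p\int_{|x|>R}F_p(x)^2W(x/p)\,dx=0.$$

For each $k\neq0$, Hurwitz's theorem provides zeros $x_{k,p}\to k\pi/\tau$ of $F_p$, and they are real. The polynomials $xF_p(x)/(x-x_{k,p})$ converge locally uniformly to $S_k$ and inherit the tail bound. So every finite real combination of the $S_k$ is a locally uniform limit of polynomials of degree at most $p$, with convergence of norms. The $S_k$ form an orthogonal basis of $PW_\tau$, and hence $k_j/p^{2j+1}\to\Lambda_j$.

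Every limit point of $P_j(\cdot/p)/\|P_j(\cdot/p)\|_{(p)}$ therefore attains the maximum $\Lambda_j$, and so has norm one. The lower bound in (A.9) and Fatou's lemma give $\liminf V_j/k_j\ge v$. Thus $V_j\sim v\Lambda_jp^{2j+1}$. Substitution in (2.2), with $2rp\to2j+1$, completes the proof. ∎

### A.4 Proof of Theorem 4.1

By Theorem 3.1, $V_0^\circ|B_0^\circ|^{1/(p+1)}\sim p/(2\pi)$. Since
$$e_{p,0}=\bigg(\frac{V_0^\circ|B_0^\circ|^{1/(p+1)}}{V_0|B_0|^{1/(p+1)}}\bigg)^{1-\rho},$$
part (i) is Theorem A.1 with $q=p$.

For (ii), put $s=1/a$ and let $\zeta$ denote the Riemann zeta function. The product formulas for sine and cosine give
$$-\log E_0(1/s)=-\log\{s(2-s)\}+\sum_{k\ge2}\frac{\zeta(2k)(4^k-2k-2)}{k(2k+1)4^k}\,s^{2k}.$$
This is continuous and strictly convex on $(0,1]$. It tends to infinity at zero, and its derivative tends to $+\infty$ at one. It therefore has a unique minimizer, which is interior.

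Every sequence $a_p$ has a subsequence converging in $[1,\infty]$, and the limit is one when $\eta_p\in[0,1]$. Part (i) thus gives the upper bounds for both suprema, and Theorem 3.1 gives the matching lower bounds. Finally, (i) and the uniqueness of $a^*$ force $a_p\to a^*$ along any optimal sequence, that is, $\eta_p/p\to-2(a^*-1)$. ∎
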